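\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\EE}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\bt}{{\bf t}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cR}{\mathcal R}
\newcommand{\cL}{\mathcal L}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}
\title{\Large\bf Exact minimax risk for the additive model of growing dimension in random design with heteroskedastic long-memory errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We find the asymptotically exact minimax risk in additive regression with $r$ Sobolev components, $N$ random design points and Gaussian long-memory errors. The dimension may grow at any speed $r=o(N)$, which is the whole range in which the components can be estimated consistently. The risk is Pinsker's risk at an effective noise level, determined by one scalar equation that involves the entire spectrum of the errors. For homoskedastic errors and independent predictors, one explicit estimator is exactly minimax for all components at once. If no component dominates, the same equation gives the total risk for any scale function and any joint design density that are bounded above and below. This total risk is attained without knowledge of the $r$ smoothness indices, the radii, the memory parameter or the spectral density. For common smoothness $s$, the rate per component is $N^{-2s/(2s+1)}+(r/N)^{2s}$. The additive model is therefore free from the curse of dimensionality exactly when $r=O(N^{2s/(2s+1)})$.

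\medskip\noindent{\bf AMS Subject Classification: 62G08, 62C20, 62M10, 60B20}
\end{abstract}

\section{Introduction}

We observe $(\bt_i,y_i)$ from the model
\begin{equation}\label{model}
y_i=U(\bt_i)+\sigma(\bt_i)\varepsilon_i,\qquad U(\bt)=\beta_o+\sum_{m=1}^r f_m(t_m),\qquad i=1,\dots,N.
\end{equation}
The vectors $\bt_i=(t_{1i},\dots,t_{ri})$ are i.i.d.\ with a known density $h$ on $[0,1]^r$, the scale function $\sigma$ is known, and each $f_m$ integrates to zero. The errors are independent of the design and form a stationary Gaussian sequence with memory parameter $\alpha\in(0,1]$, so that their sample mean has variance of order $N^{-\alpha}$. We wish to estimate $U$ and its components when $r$ grows with $N$. No sparsity is assumed.

Additivity is imposed in order to escape the curse of dimensionality. For fixed $r$ and independent errors, Stone (1985) showed that the univariate rate is attainable. Exact constants were found by Golubev (1992), Horowitz, Klemel\"a and Mammen (2006) and, under heteroskedasticity, Efromovich (2013). In the homoskedastic case one has the \emph{oracle property}: a component can be estimated as well as if the others were known. Wahl (2014) and Gregory, Mammen and Wahl (2021) gave sufficient conditions for this property in growing dimension, allowing unknown dependent designs. The latter work requires the number of active components to be a power of $N$ below $1/2$. Jirak, Meister and Rohde (2026) proved asymptotic equivalence to white noise for moderately growing $r$. Most recently, Ferrere, Gamboa and Loubes (2026) obtained the total rate $rN^{-2s/(2s+1)}$, up to constants, for joint densities bounded above and below and $r\ln N=o(N^{2s/(2s+1)})$. These results concern independent errors and dimensions in which the components do not interfere with one another.

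Under long memory and random design, Efromovich (1999) and Yang (2001) showed that dependence affects the rate only through the mean of the regression function. Kulik and Raimondo (2009) studied heteroskedastic errors. Our starting point is Benhaddou and Liu (2022), who considered \eqref{model} over Besov balls and gave the rate $N^{-2s/(2s+1)}\vee N^{-\alpha}$, up to logarithms. They concluded that the dimension does not affect the rate, with the reservation that $r$ should not be very large. For non-polynomial $\sigma$, their thresholds depend on $\alpha$. It is natural to ask how large $r$ may be, what happens beyond that point, and what memory and heteroskedasticity then cost.

The aim of this paper is to answer these questions with exact constants, over Sobolev balls. Let $P_m(x)$ be Pinsker's risk for $f_m$ in white noise of variance $1/x$, and let $\Gamma$ be the covariance matrix of the noise in \eqref{model} given the design. The answer is the solution $(b,R)$ of
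\begin{equation}\label{fp}
b=\EE\tr(\Gamma+RI)^{-1},\qquad R=\sum_{m=1}^rP_m(b).
\end{equation}
For constant $\sigma$ and uniform design, the minimax risk for $f_m$ is $(1+o(1))P_m(b)$ for every $r=o(N)$ (Theorems 1 and 2). For general $\sigma$ and $h$, with no smoothness imposed on either, the minimax risk for $U$ is $(1+o(1))R$, provided that $\max_mP_m(b)$ and $N^{-\alpha}$ are $o(R)$ (Theorems 3 and 4). Theorem 5 gives sharp adaptation. Section 5 derives a necessary and sufficient condition for the oracle property and the explicit constants below, at and above the critical dimension.

Equation \eqref{fp} says that the part of the signal which cannot be learned acts as additional white noise. Equations of this kind describe the risk of ridge estimators; see Tse and Hanly (1999), Cui et al.\ (2021), Cheng and Montanari (2024) and, for correlated samples, Atanasov, Zavatone-Veth and Pehlevan (2024). Donoho et al.\ (2011) and Dicker (2016) used them in minimax problems with Gaussian design. Pathak, Wainwright and Xiao (2024) characterized the minimax risk over one ellipsoid, up to constants, through Gaussian priors. We use the resolvent method of Silverstein and Bai (1995), the van Trees approach to Pinsker's bound of Belitser and Levit (1995), and the convexity argument of Guionnet and Zeitouni (2000). The main additional difficulty is that $\Gamma$ is an essentially arbitrary function of the design. We show that the Gaussian Bayes risk concentrates faster than $e^{-CN}$ for every $C$. This pays for a union bound over all heteroskedasticity patterns, and for a change of the design law.

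\section{Estimation Algorithm}

Put $\phi_j(t)=\sqrt2\cos2\pi jt$ and $\phi_{-j}(t)=\sqrt2\sin2\pi jt$ for $j\ge1$. The index $j$ always runs over nonzero integers. Write $f_m=\sum_j\theta_{mj}\phi_j$ and
\[
\Theta=\Big\{U:\ |\beta_o|\le A_+,\ \ \sum_j|j|^{2s_m}\theta_{mj}^2\le A_m^2,\ \ m=1,\dots,r\Big\}.
\]
For $x>0$ define
\[
v_{mj}(x)=\frac1x\Big[\Big(\frac{k_m(x)}{|j|}\Big)^{s_m}-1\Big]_+,\qquad
P_m(x)=\sum_j\frac{v_{mj}(x)}{1+xv_{mj}(x)},\qquad P=\sum_mP_m,
\]
where $k_m(x)>1$ is determined by $\sum_j|j|^{2s_m}v_{mj}(x)=A_m^2$. Then $P_m(x)$ is the linear minimax risk when each $\theta_{mj}$ is observed with variance $1/x$ (Pinsker (1980); Tsybakov (2009), Chapter 3). It is continuous and decreasing, while $k_m(x)$ and $xP_m(x)$ increase. Comparison of sums with integrals gives, as $x\to\infty$ and uniformly for $(s_m,A_m)$ in compact subsets of $(0,\infty)^2$,
\begin{equation}\label{pin}
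P_m(x)\sim\frac{2s_m}{s_m+1}\frac{k_m(x)}x\sim(2s_m+1)A_m^2k_m(x)^{-2s_m}\sim c(s_m,A_m)\,x^{-\frac{2s_m}{2s_m+1}},
\end{equation}
with $c(s,A)=\{(2s+1)A^2\}^{1/(2s+1)}\{2s/(s+1)\}^{2s/(2s+1)}$.

For a possibly random matrix $S$ that is bounded below by a positive multiple of $I$, put
\[
F_S(x)=x^{-1}\,\EE\tr(S+P(x)I)^{-1}.
\]
This function decreases strictly from $\infty$ to $0$. Let $b(S)$ be the root of $F_S(x)=1$. Let $\Sigma$ be the covariance matrix of $(\varepsilon_i)_{i\le N}$, let $D_\sigma={\rm diag}(\sigma(\bt_i))$, and set
\[
\Gamma=D_\sigma\Sigma D_\sigma,\qquad b=b(\Gamma),\qquad R=P(b),\qquad \tau=1+R,\qquad k_m=k_m(b).
\]
Thus $(b,R)$ is the unique solution of \eqref{fp}.

Given a deterministic working covariance $S$, let $V_m$ be the diagonal matrix of the nonzero $v_{mj}(b(S))$. Let $\Phi_m=(\phi_j(t_{mi}))_{i,j}$ contain the corresponding columns. Define $\widehat f_m=\sum_j\widehat\theta_{mj}\phi_j$ by
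\begin{equation}\label{est}
\widehat\theta_m=V_m\Phi_m^TK^{-1}y,\qquad K=S+\sum_{l=1}^r\Phi_lV_l\Phi_l^T .
\end{equation}
We work under the following conditions. The objects $r,s_m,A_m,h,\sigma$ may depend on $N$, but the constants and the function $w$ do not.

\medskip\noindent
{\bf Assumption A.1.} $1/2<s_-\le s_m\le s_+$ and $0<A_-\le A_m\le A_+$ for all $m$.\\
{\bf Assumption A.2.} $r=o(N)$.\\
{\bf Assumption A.3.} The errors are centered and $\EE\varepsilon_i\varepsilon_{i+l}=\frac1{2\pi}\int_{-\pi}^\pi\cos(l\lambda)w(\lambda)d\lambda$, where $w(\lambda)=|\lambda|^{\alpha-1}w_0(\lambda)$ and $w_0$ is even, continuous and positive on $[-\pi,\pi]$.\\
{\bf Assumption A.4.} $h$ and $\sigma$ are measurable, $0<h_-\le h\le h_+$ and $0<\sigma_-\le\sigma\le\sigma_+$.

\begin{remark}
Assumption A.3 covers long-memory fractional Gaussian noise and invertible fractional ARIMA errors. Independent predictors with known marginal densities reduce to $h\equiv1$ by the probability integral transform. Smoothness and loss are then measured on the warped scale, as in Kulik and Raimondo (2009).
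\end{remark}

With $L^2$ norms taken for Lebesgue measure, the minimax risks are
\[
\cR_m=\inf_{\tilde f_m}\sup_{U\in\Theta}\EE\|\tilde f_m-f_m\|^2,\qquad
\cR=\inf_{\tilde U}\sup_{U\in\Theta}\EE\|\tilde U-U\|^2 .
\]
Constants $c,C$ and all $o(1)$ terms are uniform in $m$. We write $\kappa=1/(2s_++1)$, and $\mathcal D$ for the set of diagonal matrices with entries in $[\sigma_-,\sigma_+]$. By A.3 there are $c_0,C_0>0$ such that
\begin{equation}\label{reg}
D\Sigma D\succeq c_0I,\quad \tr(D\Sigma D)\le C_0N\quad(D\in\mathcal D),\qquad
\EE\Big(\frac1n\sum_{i=1}^n\varepsilon_i\Big)^2\le C_0n^{-\alpha}.
\end{equation}

\begin{lemma}\label{L1}
Let A.1--A.4 hold.\\
(i) $N/(C_0+R)\le b\le N/(c_0+R)$ and $b\to\infty$. Moreover $\sum_mk_m\asymp bR\le N$ and $R\ge crN^{\kappa-1}$.\\
(ii) As $x\to\infty$, uniformly in $S$ and in $\lambda\in[1,2]$, $F_S(\lambda x)\le(1+o(1))\lambda^{-\kappa}F_S(x)$. If $|F_S(x)-1|\le\delta$ with $\delta$ small, then $b(S)/x$ and $P_m(b(S))/P_m(x)$ are $1+O(\delta)+o(1)$.\\
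(iii) $b^{-1}\tr(\Gamma+RI)^{-1}\to1$ in probability.
\end{lemma}

\section{Asymptotic minimax risk: $\sigma(\bt)\equiv\sigma$ constant case}

In this section $h\equiv1$ and $\Gamma=\sigma^2\Sigma$. The dimension may be fixed or growing.

\begin{theorem}\label{T1}
Let A.1--A.4 hold, with $h\equiv1$ and $\sigma$ constant. Then $\cR_m\ge(1-o(1))P_m(b)$ for all $m$, and $\cR\ge(1-o(1))R$.
\end{theorem}

Call a deterministic $n\times n$ matrix $S$ \emph{admissible} if $N/2\le n\le N$, $S\succeq(\tau/\ln N)I$ and $\tr S\le CN\tau$. The next two lemmas concern $n$ uniform design points. For $K$ of the form \eqref{est}, write
\[
Q=K^{-1},\qquad Q_m=(K-\Phi_mV_m\Phi_m^T)^{-1},\qquad G_m=\Phi_m^TQ_m\Phi_m .
\]

\begin{lemma}\label{L2}
Let $S$ be admissible. Let $V_m={\rm diag}(v_{mj})$ be arbitrary deterministic positive diagonal matrices of orders $d_m\le CN^{1/(2s_-+1)}$. Put $\rho(x)=\sum_{m,j}v_{mj}/(1+xv_{mj})$, let $\bar b$ be the root of $x=\tr(S+\rho(x)I)^{-1}$, and suppose that $\rho(\bar b)\le C\tau$. Then, for some $c>0$ and large $N$, with probability at least $1-\exp(-N^c)$, for all $m$,
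\[
|\tr Q-\bar b|+|\tr Q_m-\bar b|+\|G_m-\bar bI\|\le N^{-c}\,\bar b,\qquad
\|\Phi_m^TQ_m^2\Phi_m-(\tr Q_m^2)I\|\le N^{1-c}\tau^{-2}.
\]
\end{lemma}

\begin{lemma}\label{L3}
Let $S$ be admissible with $b(S)\asymp b$. Suppose that $y_i=\sum_mf_m(t_{mi})+e_i$, where $e$ is independent of the design and $\EE ee^T\preceq S$. Then, uniformly over $\Theta$, the estimator \eqref{est} satisfies
\[
\EE\|\widehat f_m-f_m\|^2\le(1+CN^{-c})P_m(b(S)),\qquad m=1,\dots,r.
\]
\end{lemma}

In view of Lemma \ref{L3}, choose
\begin{equation}\label{S}
S=\Gamma+A_+^2{\bf 1}{\bf 1}^T+\frac{\tau}{\ln N}I,\qquad \widehat U=\frac1N\sum_iy_i+\sum_m\widehat f_m .
\end{equation}

\begin{theorem}\label{T2}
Under the conditions of Theorem \ref{T1}, the estimator \eqref{est}, \eqref{S} satisfies, for all $m$,
\[
\sup_\Theta\EE\|\widehat f_m-f_m\|^2\le(1+o(1))P_m(b),\qquad
\sup_\Theta\EE\|\widehat U-U\|^2\le(1+o(1))R+CN^{-\alpha}.
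\]
Hence $\cR_m\sim P_m(b)$ for every $\alpha\in(0,1]$.
\end{theorem}

\begin{remark}
The smoothness indices need not be equal. The other components affect $\cR_m$ only through the number $b$, so many rough components can slow the estimation of a smooth one.
\end{remark}

\section{Asymptotic minimax risk and adaptivity: $\sigma(\bt)$ non-constant case}

Now $\sigma$ and $h$ are arbitrary functions that satisfy A.4. In particular, the predictors may be dependent. We require that no component dominates.

\medskip\noindent{\bf Assumption A.5.} $\max_mP_m(b)=o(R)$. Equivalently, $\max_mk_m=o(bR)$.

\medskip\noindent For equal smoothness indices, A.5 says only that $r\to\infty$, however slowly.

\begin{theorem}\label{T3}
Under A.1--A.5, $\cR\ge(1-o(1))R$.
\end{theorem}

Given cutoffs $J_m$, let $\Phi$ be the matrix with columns $(\phi_j(t_{mi}))_i$, $|j|\le J_m$, $m\le r$, and let $p$ be the number of its columns. The error covariance of the best linear estimator, for a signal with second moment matrix $W$ and noise with covariance $S$, is
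\[
\cC(W,S)=W-W\Phi^T(S+\Phi W\Phi^T)^{-1}\Phi W .
\]
It increases with $W$ and $S$, and equals $(W^{-1}+\Phi^TS^{-1}\Phi)^{-1}$ for invertible $W$. Write $\EE_0$ for expectation under the uniform design.

\begin{lemma}\label{L4}
Let A.1--A.5 hold and fix $L,M,\eta>0$. Use $n\in[N/2,N]$ consecutive observations, with $\Sigma$ and $\mathcal D$ of order $n$. Let $J_m\le Lk_m$, let $0\preceq W\preceq(M/b)I$ be deterministic, and put
\[
Y(D)=\tr\cC(W,D\Sigma D+\eta\tau I),\qquad \bar Y(D)=\EE_0Y(D).
\]
Then, under the design density $h$ and uniformly in $W$, $\EE\sup_{D\in\mathcal D}|Y(D)-\bar Y(D)|=o(R)$.
\end{lemma}

An estimator is called \emph{linear} if it has finitely many coefficients, obtained by multiplying $y$ by a bounded measurable matrix function of the design. The next lemma applies the inverse-density coefficient estimators of Benhaddou and Liu (2022) to residuals.

\begin{lemma}\label{L5}
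Let A.1--A.4 hold.\\
(i) Let $\mathcal B$ be a block of $n$ consecutive indices, and let $\tilde U$ be an additive estimator computed outside $\mathcal B$. Let $\psi_0=1$, and let $\psi_1,\dots,\psi_d$ be deterministic orthonormal combinations of the $\phi_j(t_m)$, $|j|\le J_m$. Put
\[
\widehat c_l=\langle\tilde U,\psi_l\rangle+\frac1n\sum_{i\in\mathcal B}\frac{\psi_l(\bt_i)}{h(\bt_i)}\big(y_i-\tilde U(\bt_i)\big).
\]
Then
\[
\sum_{l=0}^d\EE\big(\widehat c_l-\langle U,\psi_l\rangle\big)^2\le C\,\frac{1+d+\max_mJ_m}{n}\big(1+\EE\|\tilde U-U\|^2\big)+Cn^{-\alpha}.
\]
(ii) For fixed $\delta\in(0,1)$, there is a linear estimator based on the first $\lfloor\delta N\rfloor$ observations with $\sup_\Theta\EE\|\tilde U-U\|^2\le C_\delta\tau$.
\end{lemma}

\begin{theorem}\label{T4}
Let A.1--A.5 hold. For every $\delta>0$ and large $N$, there is a linear estimator with
\[
\sup_\Theta\EE\|\widehat U-U\|^2\le(1+\delta)R+C_\delta N^{-\alpha}.
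\]
Hence $\cR\sim R$ whenever $N^{-\alpha}=o(R)$.
\end{theorem}

\begin{remark}
The law of $\Gamma$ depends on $(\sigma,h)$ only through the law of the scalar $\sigma(\bt_1)$. So neither the shape of $\sigma$ nor the dependence between the predictors has any further effect on the constant. Also, $[(\Gamma+xI)^{-1}]_{ii}\ge(\Gamma_{ii}+x)^{-1}$. Thus $R$ never exceeds its value for independent errors with the same variances.
\end{remark}

We turn to adaptation. Put $\omega=N/r$ and reserve the last $n_1=\lceil N/\ln\omega\rceil$ observations. Enumerate the spectral densities $|\lambda|^{\alpha'-1}w_0'(\lambda)$ in which $\alpha'\in(0,1]$ is rational and $w_0'$ is an even polynomial with rational coefficients, positive on $[-\pi,\pi]$. Cover $[s_-,s_+]$ and $[A_-,A_+]$ by grids of $O(\omega)$ points, with mesh at most $1/\omega$, that contain the endpoints.

A candidate $a\in\mathcal A$ consists of one of the first $N$ spectral densities and of grid values $(s_m',A_m')_{m\le r}$. For each $a$, take a linear estimator, based on the first $N-n_1$ observations, whose maximal risk in model $a$ is within $1/N$ of the infimum over such estimators. Project it in $L^2$ onto the convex class with all indices $s_-$ and all radii $A_+$, and call the result $\widehat U_a$. Let $\widehat a$ minimize
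\[
\sum_{i>N-n_1}\frac{(y_i-\widehat U_a(\bt_i))^2}{h(\bt_i)} .
\]
This procedure uses only $h$, $\sigma$, $s_\pm$ and $A_\pm$.

\begin{theorem}\label{T5}
Let the conditions of Theorem \ref{T1} or of Theorem \ref{T3} hold, and let $R\ge N^{\nu-\alpha}$ for some $\nu>0$. Then $\sup_\Theta\EE\|\widehat U_{\widehat a}-U\|^2\sim\cR\sim R$.
\end{theorem}

\begin{remark}
Unlike \eqref{est}, the estimator in Theorem \ref{T4} is obtained from a minimax theorem, and the search in Theorem \ref{T5} is exponential in $r$. We make no claim of computational efficiency for these two procedures.
\end{remark}

\section{The effect of the dimension $r$ on rates and constants}

For a fixed constant $\sigma$, put
\[
\mathcal I(x)=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{d\lambda}{\sigma^2w(\lambda)+x}.
\]
Let $\cR_m^o$ be the minimax risk for $f_m$ when the other components are known.

\begin{corollary}\label{C1}
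Under the conditions of Theorem \ref{T1}, with $\sigma$ fixed, $b\sim N\mathcal I(R)$ and
\[
\cR_m/\cR_m^o\sim\{\mathcal I(0)/\mathcal I(R)\}^{2s_m/(2s_m+1)} .
\]
This ratio tends to one if and only if $\varrho_N:=\sum_lN^{-2s_l/(2s_l+1)}\to0$. It is bounded if and only if $\varrho_N$ is bounded.
\end{corollary}

\begin{corollary}\label{C2}
Let A.1--A.4 hold with $s_m=s$ and $A_m=A$ fixed, and put $\gamma=2s/(2s+1)$. Then
\[
R/r\asymp N^{-\gamma}+(r/N)^{2s}.
\]
More precisely:\\
(a) If $rN^{-\gamma}\to0$, then $\displaystyle \frac Rr\sim c(s,A)\Big\{N\,\EE\sigma^{-2}(\bt_1)\,\frac1{2\pi}\int_{-\pi}^\pi\frac{d\lambda}{w(\lambda)}\Big\}^{-\gamma}$.\\
(b) If $rN^{-\gamma}\to\varrho\in(0,\infty)$ and $\sigma$ is a fixed constant, then $R$ converges to the unique root of $x\,\mathcal I(x)^\gamma=c(s,A)\varrho$.\\
(c) If $rN^{-\gamma}\to\infty$, then $\displaystyle \frac Rr\sim(2s+1)A^2\Big(\frac{2s}{s+1}\,\frac rN\Big)^{2s}$.\\
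If $r\to\infty$ and $rN^{\alpha-\gamma}\to\infty$, as is always the case in (b) and (c), then $\cR\sim R$.
\end{corollary}

\begin{remark}
Below the critical dimension, the errors enter through the harmonic mean of their spectral density, as in the whitening method of Linton and Mammen (2008). At the critical dimension, the whole spectrum enters. Above it, the risk does not depend on $\sigma$, $h$ or $w$.
\end{remark}

\begin{remark}
Assumption A.2 cannot be weakened. If $r\ge cN$, fix $J$ with $Jr\ge N$ and give the $\theta_{mj}$, $|j|\le J$, i.i.d.\ smooth priors on a small fixed interval. The Fisher information of the data has rank at most $N$. Inequality \eqref{vt} below then gives $\cR\ge c'(2Jr-N)\ge c'r$, so the average risk per component does not tend to zero.
\end{remark}

\section{Proofs}

We use the following three known results.

\emph{Hanson--Wright inequality} (Rudelson and Vershynin (2013)). If $X$ has independent centered entries bounded by a constant, then
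\[
\Pr(|X^TBX-\EE X^TBX|>u)\le2\exp\{-c\min(u^2/\|B\|_F^2,\,u/\|B\|)\}.
\]

\emph{Convex concentration} (Maurey (1991), Talagrand (1995)). Let $X$ be a concatenation of independent random vectors, each of Euclidean norm at most $a$. If $g$ is convex and $\ell$-Lipschitz, then $\Pr(|g(X)-\EE g(X)|>u)\le C\exp\{-cu^2/(a\ell)^2\}$.

\emph{Van Trees inequality} (Van Trees (1968), Gill and Levit (1995)). Let $y\mid\theta\sim\mathcal N(\Phi\theta,\Gamma)$. Let the prior density of $\theta$ be the square of a smooth compactly supported function, with Fisher information matrix $I_\pi$. Then every estimator satisfies
\begin{equation}\label{vt}
\EE(\tilde\theta-\theta)(\tilde\theta-\theta)^T\succeq(I_\pi+\Phi^T\Gamma^{-1}\Phi)^{-1}.
\end{equation}

The symbol $\xi$ denotes a number $CN^{-c}$, with $c>0$, that may change from line to line. It absorbs powers of $\ln N$.

\medskip\noindent{\bf Proof of Lemma \ref{L1}.}
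(i) The bounds on $b$ follow from \eqref{reg} and Jensen's inequality. Since $R\le rA_+^2$, we have $b\ge cN/r\to\infty$. The rest follows from \eqref{pin} and $b\le CN$.

(ii) By \eqref{pin}, $\lambda xP(\lambda x)\ge(1-o(1))\lambda^\kappa xP(x)$. Insert this in $F_S(x)=\EE\tr(xS+xP(x)I)^{-1}$ to get the first claim. Apply it at $x$ and at $x/\lambda$, with $\lambda=1+C\delta+o(1)$, to get $F_S(\lambda x)<1<F_S(x/\lambda)$. This locates $b(S)$. The claim on $P_m$ follows because $P_m(x)$ decreases and $xP_m(x)$ increases.

(iii) By eigenvalue interlacing,
\begin{equation}\label{inter}
\text{deleting row $i$ and column $i$ of $\Gamma$ lowers $\tr(\Gamma+RI)^{-1}$ by an amount in }[0,(c_0+R)^{-1}].
\end{equation}
So a change of one $\bt_i$ changes the trace by at most $C/\tau$. By the Efron--Stein inequality, the variance of the trace is at most $CN/\tau^2=o(b^2)$. $\Box$

\medskip\noindent{\bf Proof of Lemma \ref{L2}.}
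Write $\rho=\rho(\bar b)$, $T=(S+\rho I)^{-1}$, $\hat b=\tr Q$ and $H_m=(V_m^{-1}+G_m)^{-1}$. The norms of $Q$, $Q_m$ and $T$ are at most $\ln N/\tau$. By Jensen's inequality, $\bar b=\tr T\ge cN/\tau$. The Woodbury formula gives
\begin{equation}\label{wood}
Q\Phi_mV_m=Q_m\Phi_mH_m,\qquad Q=Q_m-Q_m\Phi_mH_m\Phi_m^TQ_m .
\end{equation}

Let $B$ be symmetric and independent of $(t_{mi})_i$. Apply the Hanson--Wright inequality to the sums and differences of two columns of $\Phi_m$. For any small $a>0$, each entry of $\Phi_m^TB\Phi_m-(\tr B)I$ is then at most $N^{1/2+a}\|B\|$ in absolute value, except with probability $C\exp(-cN^{2a})$. Since $s_->1/2$, we have $d_m\le N^{1/2-c}$. So there is an event $\Omega$ of the stated probability on which
\begin{equation}\label{hw}
\|\Phi_m^TB\Phi_m-(\tr B)I\|\le\xi N\|B\|\quad\text{for all $m$ and }B\in\{Q_m,\ Q_m^2,\ TQ_m+Q_mT\}.
\end{equation}
This gives the second assertion. Since $\rank(Q_m-Q)\le d_m$, it also gives $|\tr Q_m-\hat b|+\|G_m-\hat bI\|\le\xi N/\tau$. It remains to show that $|\hat b-\bar b|\le\xi N/\tau$ on $\Omega$.

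We first show that $\hat b\ge cN/(\tau\ln^3N)$. This is clear if $\hat b\ge\bar b/2$. Otherwise $G_m\preceq\bar bI$ for all $m$. By \eqref{wood}, $n=\tr(SQ)+\sum_m\tr(H_mG_m)$, and $\tr(H_mG_m)=d_m-\tr(V_m^{-1}H_m)$ increases with $G_m$. Hence
\[
\tr(SQ)\ge n-\bar b\rho=\tr(ST)\ge cN/\ln N .
\]
On the other hand, $Q\preceq S^{-1}$, and at most $CN/\ln^2N$ eigenvalues of $S$ exceed $\tau\ln^2N$. Computing the trace in an eigenbasis of $S$ gives $\tr(SQ)\le\hat b\,\tau\ln^2N+CN/\ln^2N$. The lower bound on $\hat b$ follows.

Consequently $H_m$ lies between $(1\pm\xi)(V_m^{-1}+\hat bI)^{-1}$, and $\rho(\hat b)\le\rho\max(1,\bar b/\hat b)\le C\tau\ln^4N$. Take traces in $Q-T=Q(\rho I-\sum_m\Phi_mV_m\Phi_m^T)T$. By \eqref{wood}, the symmetry of $H_m$ and \eqref{hw},
\[
\hat b-\bar b=\rho\tr(QT)-\sum_m\tr(H_m\Phi_m^TTQ_m\Phi_m)=\{\rho-\rho(\hat b)\}\tr(QT)+O(\xi N/\tau).
\]
Termwise comparison gives $|\rho-\rho(\hat b)|\le|\hat b-\bar b|\rho/\hat b$. Also $0\le\tr(QT)\le\hat b/(\rho+\tau/\ln N)$. Therefore
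\[
|\hat b-\bar b|\le\frac{\rho}{\rho+\tau/\ln N}|\hat b-\bar b|+\xi N/\tau .
\]
The fraction is at most $1-c/\ln N$, which completes the proof. $\Box$

\medskip\noindent{\bf Proof of Lemma \ref{L3}.}
Lemma \ref{L2} applies with $\bar b=b(S)$, because $\rho(\bar b)=P(\bar b)\le CR$. Conditionally on the design, all second moments below are bounded by a power of $N$. So the exceptional event of Lemma \ref{L2} contributes less than any power of $1/N$, and we omit such terms. Since $(1+\bar bv_{mj})^{-1}=\min\{1,(|j|/k_m(\bar b))^{s_m}\}$, the function
\[
g_m=\sum_j\frac{\theta_{mj}}{1+\bar bv_{mj}}\phi_j\quad\text{satisfies}\quad
\|g_m\|^2\le u_m:=A_m^2k_m(\bar b)^{-2s_m}=\sum_j\frac{v_{mj}}{(1+\bar bv_{mj})^2}.
\]
By \eqref{pin}, $u_m\asymp d_m/\bar b\asymp P_m(\bar b)$. Let ${\bf f}_m$ and ${\bf g}_m$ be the vectors of values of $f_m$ and $g_m$ at the $t_{mi}$. Let $\vartheta_m$ and $g_m^\circ$ be the coefficient vectors of $f_m-g_m$ and $g_m$ at the retained frequencies. Then ${\bf f}_m=\Phi_m\vartheta_m+{\bf g}_m$ and $V_m^{-1}\vartheta_m=\bar bg_m^\circ$. With $y_{-m}=y-{\bf f}_m$, formula \eqref{wood} gives
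\begin{equation}\label{dec}
\widehat\theta_m=\vartheta_m+a_m+\zeta_m,\qquad Q{\bf f}_m=Q_m({\bf g}_m-\Phi_ma_m),\qquad Qy_{-m}=Q_m(y_{-m}-\Phi_m\zeta_m),
\end{equation}
where
\[
a_m=H_m(\Phi_m^TQ_m{\bf g}_m-\bar bg_m^\circ),\qquad \zeta_m=H_m\Phi_m^TQ_my_{-m}.
\]

Given $Q_m$, the vector $\Phi_m^TQ_m{\bf g}_m$ has mean $(\tr Q_m)g_m^\circ$. Each coordinate is a sum of uncorrelated terms indexed by single observations and by unordered pairs. As $|\phi_j|\le\sqrt2$, its variance is at most $2\|Q_m\|_F^2\|g_m\|^2$. Lemma \ref{L2} gives $\|H_m\|\le2/\bar b$ and $\|Q_m\Phi_m\|^2\le2N\ln^2N/\tau^2$. Hence $\EE\|a_m\|^2\le\xi u_m$ and, by \eqref{dec},
\[
\EE\|Q{\bf f}_m\|^2\le u_m\EE\tr Q_m^2+\xi u_mN/\tau^2 .
\]
We compare this with
\[
\tr(Q\Phi_mV_m\Phi_m^TQ)=\tr(H_mV_m^{-1}H_m\,\Phi_m^TQ_m^2\Phi_m).
\]
Lemma \ref{L2} gives $\tr(H_mV_m^{-1}H_m)=\tr(H_m-H_mG_mH_m)=(1+O(\xi))u_m$, and therefore
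\begin{equation}\label{cmp}
\EE\|Q{\bf f}_m\|^2\le\EE\tr(Q\Phi_mV_m\Phi_m^TQ)+\xi u_mN/\tau^2 .
\end{equation}

Because $v_{mj}=v_{m,-j}$, the matrix $K$ is unchanged when $t_{m1},\dots,t_{mn}$ are all shifted by the same amount modulo one. Such a shift preserves the design law, and the average of ${\bf f}_m$ over shifts is zero. So all cross terms in $\EE\|Qy\|^2$ vanish. Summing \eqref{cmp} and using $\sum_mu_m\le C\tau$ and $\EE ee^T\preceq S$, we get
\begin{equation}\label{q}
\EE\|Qy\|^2\le\EE\tr(QKQ)+\xi N/\tau\le(1+\xi)\bar b .
\end{equation}

Put $q_m=\EE\|Q_my_{-m}\|^2$. Since $Q_my_{-m}$ is independent of $\Phi_m$, the vector $\Phi_m^TQ_my_{-m}$ is centered with covariance $q_mI$. Hence $\EE\|Q_m\Phi_m\zeta_m\|^2\le\xi q_m$. Apply \eqref{q} with $f_m=0$ and use the last identity in \eqref{dec} to obtain $q_m\le(1+\xi)\bar b$.

Finally, replacing $H_m$ by $(V_m^{-1}+\bar bI)^{-1}$ changes $\zeta_m$ by at most $\xi d_m/\bar b$ in mean square, and makes it centered. The first identity in \eqref{dec} now gives
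\[
\EE\|\widehat f_m-f_m\|^2\le(1+\xi)\Big\{u_m+\bar b\sum_j\frac{v_{mj}^2}{(1+\bar bv_{mj})^2}\Big\}=(1+\xi)P_m(\bar b).\quad\Box
\]

\medskip\noindent{\bf Proof of Theorem \ref{T2}.}
The matrix \eqref{S} is admissible. Its rank-one term changes $\tr(\Gamma+RI)^{-1}$ by $O(1/\tau)$, and its last term changes this trace by a factor $1+O(1/\ln N)$. So $F_S(b)\to1$, and $P_m(b(S))\sim P_m(b)$ by Lemma \ref{L1}. Apply Lemma \ref{L3} with $e=\beta_o{\bf 1}+\sigma\varepsilon$. The sample mean estimates $\beta_o$ with risk at most $Cr/N+CN^{-\alpha}$, and $r/N=o(R)$. The last assertion uses Theorem \ref{T1}, proved below. $\Box$

\medskip\noindent{\bf Proof of Lemma \ref{L4}.}
Constants may depend on $L,M,\eta$. We have $p\le CbR$, so $0\le Y\le pM/b\le CR$. By continuity we may assume that $W$ is invertible. Put $z=\eta\tau$ and $S=D\Sigma D+zI$.

Fix $D$. Then $Y(D)=\sum_{l\le p}\mu_l^{-2}$, where the $\mu_l$ are the singular values of
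\[
Z=\begin{pmatrix}W^{-1/2}\\ S^{-1/2}\Phi\end{pmatrix}.
\]
They are all at least $\mu_0=(b/M)^{1/2}$. The function $g(\mu)=(\mu\vee\mu_0)^{-2}+2\mu_0^{-3}(\mu\vee\mu_0)$ is convex, nondecreasing and $2\mu_0^{-3}$-Lipschitz, and
\[
Y(D)=\sum_lg(\mu_l)-2\mu_0^{-3}\sum_l\mu_l .
\]
The sum of a convex nondecreasing function over the singular values is a convex function of the matrix, and $Z$ is affine in $\Phi$. So both sums are convex in $\Phi$. By Mirsky's inequality, both terms have Lipschitz constant at most $\ell=2\mu_0^{-3}(p/z)^{1/2}$ in the Frobenius norm.

Under the uniform design, $\Phi$ consists of $nr$ independent vectors $(\phi_j(t_{mi}))_j$ of squared norm at most $2\max_mJ_m$. By A.5,
\[
\ell^2\max_mJ_m\le C\,\frac{bR\cdot o(bR)}{b^3\tau}=o(R^2/N).
\]
By convex concentration, there is $\omega_N\to\infty$, not depending on $D$ or $W$, such that
\begin{equation}\label{super}
{\Pr}_0\big(|Y(D)-\bar Y(D)|>xR\big)\le C\exp(-x^2N\omega_N).
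\end{equation}

Next let $D'=\Delta D$, with $\Delta$ diagonal and $\|\Delta-I\|\le x\le1/2$. The corresponding matrix $S'$ satisfies $S'^{-1}=\Delta^{-1}(D\Sigma D+z\Delta^{-2})^{-1}\Delta^{-1}$. Hence $\|S'^{-1}-S^{-1}\|\le Cx/z$, however large $\|\Sigma\|$ may be. The resolvent identity and $\|\Phi\|_F^2=np$ give
\[
|Y(D')-Y(D)|\le(M/b)^2\,(Cx/z)\,np\le CxR .
\]
A net of $\mathcal D$ of this relative accuracy has at most $(C/x)^N$ points. The law of the design has density at most $h_+^N$ with respect to the uniform law. So \eqref{super} yields
\[
\Pr\Big(\sup_D|Y(D)-\bar Y(D)|>CxR\Big)\le C(Ch_+/x)^N\exp(-x^2N\omega_N)\to0 .
\]
Since $Y\le CR$ and $x$ is arbitrary, the lemma follows. $\Box$

\medskip
For the lower bounds, fix a small $\delta>0$ and put $b'=(1+\delta)b$. Let $V'$ be the diagonal matrix, with blocks $V_m'$, whose entries are
\[
v_{mj}'=(1-\delta^2)\min\{v_{mj}(b'),\,1/(\delta^2b')\},\qquad |j|<k_m(b').
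\]
Let $\Phi=(\Phi_1,\dots,\Phi_r)$ have the corresponding columns. Then $\|V'\|\le1/(\delta^2b)$ and
\begin{equation}\label{rho}
\sum_j\frac{v_{mj}'}{1+b'v_{mj}'}\ge(1-2\delta^2)P_m(b')\ge(1-2\delta)P_m(b).
\end{equation}
When $R$ is large, $\Gamma$ is not admissible. The next lemma lets us add a multiple of $I$ to it.

\begin{lemma}\label{L6}
Let A.1--A.4 hold. Let $X=\Phi V'^{1/2}$, possibly with one block of columns deleted, and let $K_0=c_0I+XX^T$. Then, uniformly in $\eta\in(0,1]$,
\[
\EE\tr K_0^{-1}\le C_\delta b,\qquad \EE\tr\{K_0^{-1}-(K_0+\eta\tau I)^{-1}\}\le(C_\delta\eta+o(1))\,b .
\]
\end{lemma}

\noindent{\bf Proof of Lemma \ref{L6}.}
Let $R_0$ be a large constant. If $R\le R_0$, then $b\asymp N$, and both claims follow from $K_0\succeq c_0I$. Let $R>R_0$. By \eqref{pin} and Lemma \ref{L1}(i),
\[
\sum_m2k_m\ge(1-o(1))\frac{s_++1}{s_+}\,\frac{NR}{C_0+R}\ge(1+3c_1)N
\]
for a small constant $c_1>0$. For $|j|\le(1-c_1)k_m$ we have $v_{mj}'\ge c/b$. As $r+\max_mk_m=o(N)$, at least $(1+c_1)N$ entries of $V'$ are at least $c/b$, even after a block is deleted. In this proof $V'$ denotes the matrix after any such deletion.

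Write the $i$th row of $X$ as $x_i^T$, with $x_i=V'^{1/2}\varphi_i$. Let $X_i$ be $X$ without that row, and put $K_i=c_0I+X_iX_i^T$ and $B_i=V'^{1/2}(I-X_i^TK_i^{-1}X_i)V'^{1/2}$. Block inversion gives
\[
(K_0^{-1})_{ii}=\frac1{\mu_i},\qquad (K_0^{-2})_{ii}=\frac{1+\|K_i^{-1}X_ix_i\|^2}{\mu_i^2},\qquad \mu_i=c_0+\varphi_i^TB_i\varphi_i .
\]
The matrix $X_i^TK_i^{-1}X_i$ lies between $0$ and $I$ and has rank below $N$. So $\tr B_i$ is at least the sum of all but the $N$ largest entries of $V'$. Hence $\tr B_i\ge cN/b\ge2c_2\tau$ for a constant $c_2>0$.

If $\bt_i$ is uniform, the blocks of $\varphi_i$ are independent, centered and isotropic, with squared norms at most $Ck_m$. Given $B_i$, the form $\varphi_i^TB_i\varphi_i$ then has mean $\tr B_i$. The diagonal blocks contribute at most $C\max_mk_m\|B_i\|\tr B_i$ to its variance, and the other blocks at most $2\|B_i\|_F^2\le2\|B_i\|\tr B_i$. Chebyshev's inequality and $h\le h_+$ give
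\[
\Pr(\mu_i<c_2\tau)\le C_\delta\max_mk_m/(b\tau)=o(1/\tau),
\]
because $k_m/b\asymp P_m(b)\to0$. Since $\mu_i\ge c_0$, the first claim follows. It implies, by interlacing, that
\[
\EE\|K_i^{-1}X_ix_i\|^2\le h_+\|V'\|\,\EE\tr K_i^{-1}\le C_\delta .
\]
The $i$th diagonal entry of $K_0^{-1}-(K_0+\eta\tau I)^{-1}$ is at most $\min\{1/c_0,\ \eta\tau(K_0^{-2})_{ii}\}$. Use the first bound when $\mu_i<c_2\tau$ and the second otherwise. The expectation of the entry is at most $o(1/\tau)+C_\delta\eta/\tau$. Summing over $i$ gives the second claim. $\Box$

\medskip\noindent{\bf Proof of Theorems \ref{T1} and \ref{T3}.}
\emph{Step 1: a prior on $\Theta$.} Set $\beta_o=0$. The matrix $\Lambda_m={\rm diag}(|j|^{2s_m}v_{mj}'/A_m^2)$ has trace at most $1-\delta^2$ and norm at most $C/k_m=o(1)$. Let $\chi$ be smooth, with values in $[0,1]$, equal to $1$ on $[0,1-\delta^2/2]$ and to $0$ on $[1,\infty)$. Take independent $\theta_m=V_m'^{1/2}z_m$, where $z_m$ has density proportional to $e^{-\|z\|^2/2}\chi^2(z^T\Lambda_mz)$. This prior is supported on $\Theta$.

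For standard normal $z$, Chebyshev's inequality gives $\EE\chi^2(z^T\Lambda_mz)\to1$. The Fisher information of $z_m$ in a unit direction $e$ is therefore
\[
\frac{\EE(e^Tz\,\chi-4\chi'\,e^T\Lambda_mz)^2}{\EE\chi^2}\le\frac{(1+C_\delta\|\Lambda_m\|)^2}{\EE\chi^2}=1+o(1).
\]
The matrix $I_\pi$ is block diagonal, so $I_\pi\preceq(1+o(1))V'^{-1}$. Apply \eqref{vt} conditionally on the design. With the subscript $mm$ denoting a diagonal block, this gives
\begin{equation}\label{bayes}
\cR_m\ge(1-o(1))\,\EE\tr\cC(V',\Gamma)_{mm},\qquad \cR\ge(1-o(1))\,\EE\tr\cC(V',\Gamma).
\end{equation}

\emph{Step 2: deterministic covariance.} Let $D\in\mathcal D$ be deterministic with $F_{D\Sigma D}(b)\le1+\delta^2$. We claim that, for large $N$ and uniformly in $D$,
\begin{equation}\label{step2}
\EE_0\tr\cC(V',D\Sigma D)_{mm}\ge(1-3\delta)P_m(b).
\end{equation}
Apply Lemma \ref{L2} to $V'$ and $S=D\Sigma D+(\tau/\ln N)I$. Its hypothesis holds because $\rho\le\tr V'\le C_\delta R$. By \eqref{rho} and Lemma \ref{L1}(ii), for small $\delta$,
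\[
\frac1{b'}\tr(S+\rho(b')I)^{-1}\le\frac{F_{D\Sigma D}(b')}{1-2\delta^2}\le\frac{(1+o(1))(1+\delta^2)}{(1-2\delta^2)(1+\delta)^{\kappa}}<1 .
\]
So $\bar b\le b'$ and $\EE_0\tr Q_m\le(1+o(1))b'$.

Let $K_{(m)}=D\Sigma D+\sum_{l\ne m}\Phi_lV_l'\Phi_l^T$, so that $Q_m=(K_{(m)}+(\tau/\ln N)I)^{-1}$. The matrix $K_{(m)}$ dominates the matrix $K_0$ of Lemma \ref{L6} with block $m$ deleted, and $1/x-1/(x+\tau/\ln N)$ decreases in $x$. Lemma \ref{L6} with $\eta=1/\ln N$ therefore gives $\EE_0\tr K_{(m)}^{-1}\le(1+o(1))b'$.

The block in \eqref{step2} equals $(V_m'^{-1}+\Phi_m^TK_{(m)}^{-1}\Phi_m)^{-1}$, and $\EE_0\Phi_m^TK_{(m)}^{-1}\Phi_m=(\EE_0\tr K_{(m)}^{-1})I$. The trace of the inverse is convex, so Jensen's inequality and \eqref{rho} give \eqref{step2}. Taking $D=\sigma I$ in \eqref{step2}, using \eqref{bayes} and letting $\delta\to0$ proves Theorem \ref{T1}.

\emph{Step 3: general $\sigma$ and $h$.} Fix $\eta\in(0,1)$ and apply Lemma \ref{L4} with $W=V'$. By Lemma \ref{L1}(iii), the realized matrix $D_\sigma$ satisfies the condition of Step 2 with probability tending to one. In that case $\bar Y(D_\sigma)\ge(1-3\delta)R$. Hence
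\[
\EE\tr\cC(V',\Gamma+\eta\tau I)\ge(1-3\delta-o(1))R .
\]
It remains to remove $\eta$. If $R\le1$, then $\Gamma+\eta\tau I\preceq(1+C\eta)\Gamma$, so $\cC(V',\Gamma+\eta\tau I)\preceq(1+C\eta)\cC(V',\Gamma)$. If $R>1$, put $K'=\Gamma+\Phi V'\Phi^T$. Since $\Phi V'^2\Phi^T\preceq\|V'\|K'$,
\[
\tr\{\cC(V',\Gamma+\eta\tau I)-\cC(V',\Gamma)\}=\eta\tau\tr\{\Phi V'^2\Phi^TK'^{-1}(K'+\eta\tau I)^{-1}\}\le\eta\tau\|V'\|\tr K_0^{-1}.
\]
By Lemma \ref{L6}, the expectation of the right side is at most $C_\delta\eta R$. Use \eqref{bayes} and let $N\to\infty$, then $\eta\to0$, then $\delta\to0$. $\Box$

\medskip\noindent{\bf Proof of Lemma \ref{L5}.}
If $u=\sum u_m$ and $g=\sum g_m$ are additive with centered components, expansion of the product gives
\begin{equation}\label{four}
\int u^2g^2\le3\|u\|^2\|g\|^2+\sum_m\int u_m^2g_m^2 .
\end{equation}

(i) Condition on all errors and on the design outside $\mathcal B$. The bias of $\widehat c_l$ is $\bar\varepsilon\langle\sigma,\psi_l\rangle$, where $\bar\varepsilon$ is the mean error over $\mathcal B$. By Bessel's inequality and \eqref{reg}, the squared biases contribute at most $Cn^{-\alpha}$ in expectation. With $\Delta=\tilde U-U$, the conditional variances sum to at most
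\[
\frac Cn\int\Big(\sum_l\psi_l^2\Big)\Big(\Delta^2+\frac1n\sum_{i\in\mathcal B}\varepsilon_i^2\Big).
\]
By Bessel's inequality, the $m$th components of the $\psi_l$ satisfy $\sum_l\psi_{lm}^2(t)\le\sum_{|j|\le J_m}\phi_j^2(t)\le2J_m$. Separating the mean of $\Delta$ and using \eqref{four}, we get $\int\sum_l\psi_l^2\Delta^2\le C(1+d+\max_mJ_m)\|\Delta\|^2$. This proves (i).

(ii) Let $l_0=\lfloor\log_4N\rfloor$ and start from the zero estimator. For $l=l_0,\dots,1$, apply (i) to the current estimator on a new block of $\lfloor\delta N2^{-l}\rfloor$ observations, using all $\phi_j(t_m)$ with $|j|\le4^{-l}k_m$. Take the resulting series as the next estimator. Let $e_l$ be one plus its maximal risk, so that $e_{l_0+1}\le CN$. Since $\sum_mk_m\le CN$ and $4^l\le N$, part (i) and \eqref{pin} give
\[
e_l\le C\delta^{-1}2^{-l}e_{l+1}+C4^{2s_+l}\tau .
\]
Iterating,
\[
e_1\le C\tau\sum_{l\ge1}(C/\delta)^{l-1}2^{-l(l-1)/2}4^{2s_+l}+CN(C/\delta)^{l_0}2^{-l_0(l_0+1)/2}\le C_\delta\tau.\quad\Box
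\]

\medskip\noindent{\bf Proof of Theorem \ref{T4}.}
The class $\Theta$ is compact in $L^2$. The risk of a linear estimator is continuous in $U$ and convex in the estimator. By the minimax theorem of Fan (1953), the linear minimax risk is the supremum, over priors $\pi$ on $\Theta$, of the smallest $\pi$-average risk of a linear estimator. So we fix $\pi$ and construct an estimator. All bounds will be uniform in $\pi$.

Fix a small $\delta$ and large constants $M_1<M_2$ and $L$. Put $J_m=Lk_m$, let $\theta$ be the vector of coefficients with $|j|\le J_m$, and let $W=\int\theta\theta^Td\pi$. By \eqref{pin}, the remaining part $U_{\rm tail}$ of $\sum_mf_m$ satisfies $\|U_{\rm tail}\|^2\le CR/L$.

For $i=1,2$, let $\Pi_i$ be the spectral projector of $W$ for the eigenvalues above $M_i/b$. For $x\in(0,1)$, the principal submatrix of $W$ with indices $|j|>xk_m$ has trace at most $Cx^{-2s_+}R$. By interlacing, with $x=M_i^{-\kappa}$,
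\begin{equation}\label{rank}
\rank\Pi_i\le2x\sum_mk_m+Cx^{-2s_+}bR/M_i\le CM_i^{-\kappa}\,bR .
\end{equation}

\emph{Large eigenvalues.} Compute the estimator of Lemma \ref{L5}(ii). Use it in Lemma \ref{L5}(i), on the next $\lfloor\delta N\rfloor$ observations, to estimate $\beta_o$ and $\Pi_1\theta$. By \eqref{rank}, A.5 and $b\tau\asymp N$, the risk of this step is at most
\begin{equation}\label{big}
C_\delta M_1^{-\kappa}R+o(R)+C_\delta N^{-\alpha}.
\end{equation}

\emph{Small eigenvalues.} Now let $y,\Phi,\Sigma,D_\sigma$ refer to the remaining $n\ge(1-2\delta)N$ observations. Put
\[
S=D_\sigma\Sigma D_\sigma+\delta\tau I,\qquad W_2=W(I-\Pi_2),\qquad K_2=S+\Phi W_2\Phi^T .
\]
Let the rows of $O$ be an orthonormal basis of the orthogonal complement of ${\bf 1}$ and of the columns of $\Phi\Pi_2$. Define $\cL=W_2\Phi^TO^T(OK_2O^T)^{-1}O$, and estimate $(I-\Pi_1)\theta$ by $(I-\Pi_1)\cL y$.

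The matrix $\cL$ annihilates ${\bf 1}$ and $\Phi\Pi_2$. Leave $U_{\rm tail}$ aside for the moment. Given the design, the error of $\cL y$ as an estimator of $(I-\Pi_2)\theta$ then has second moment matrix at most
\[
\cC'=(I-\cL\Phi)W_2(I-\cL\Phi)^T+\cL S\cL^T=W_2-W_2\Phi^TO^T(OK_2O^T)^{-1}O\Phi W_2\preceq W_2 .
\]
The matrix $K_2^{-1}-O^T(OK_2O^T)^{-1}O$ is positive semidefinite with rank at most $1+\rank\Pi_2$. The same is therefore true of $\cC'-\cC(W_2,S)$. On the range of $I-\Pi_1$, the quadratic form of $W_2$ is at most $M_1/b$. Hence, by \eqref{rank},
\begin{equation}\label{small}
\tr\{(I-\Pi_1)\cC'\}\le\tr\cC(W_2,S)+CM_1M_2^{-\kappa}R+o(R).
\end{equation}
Also $\cL S\cL^T\preceq W_2$ gives $\|\cL\|^2\le M_2/(b\delta\tau)$. So the contribution of $U_{\rm tail}$ to $\cL y$ has mean square at most
\begin{equation}\label{tail}
\frac{M_2}{b\delta\tau}\,Nh_+\|U_{\rm tail}\|^2\le\frac{CM_2}{\delta L}R .
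\end{equation}

It remains to bound $\EE\tr\cC(W_2,S)$. Apply Lemma \ref{L4} to $W_2$, with $\eta=\delta$. For deterministic $D$, put $S_D=D\Sigma D+\delta\tau I$. By Lemma \ref{L1}(iii) and repeated use of \eqref{inter}, with probability tending to one $D_\sigma$ belongs to the set of $D$ with $|F_{S_D}(b)-1|\le C\delta$.

For such $D$, consider the uniform design, the prior law of $\theta$ and independent noise $\mathcal N(0,S_D)$. In this model $\EE_0\tr\cC(W,S_D)$ is the smallest average risk of a linear estimator. It is thus at most the maximal risk of \eqref{est} with working covariance $S_D$. Lemmas \ref{L3} and \ref{L1}(ii) give
\[
\bar Y(D)\le\EE_0\tr\cC(W,S_D)\le(1+o(1))P(b(S_D))\le(1+C\delta+o(1))R,
\]
where $C$ does not depend on $M_1,M_2,L$. For all other $D$, $\bar Y(D)\le pM_2/b=O(R)$. Lemma \ref{L4} now yields $\EE\tr\cC(W_2,S)\le(1+C\delta+o(1))R$.

Combine this with \eqref{small} and \eqref{tail} by Minkowski's inequality. Add \eqref{big} and the squared bias $CR/L$, which belong to orthogonal subspaces. Choose $M_1$, then $M_2$, then $L$ large enough. The average risk is then at most $(1+C\delta)R+C_\delta N^{-\alpha}$ for large $N$. Rescaling $\delta$ completes the proof. $\Box$

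\medskip\noindent{\bf Proof of Theorem \ref{T5}.}
\emph{A good candidate.} Fix a small $\delta$. By the Weierstrass theorem and dominated convergence, the list contains a spectral density $w'\ge w$ with $\alpha'>\alpha-\nu/2$ and $\int(w'-w)\le\delta$. Choose grid values $s_m'\in[s_m-1/\omega,s_m]$ and $A_m'\in[A_m,A_m+1/\omega]$. For large $N$ this defines a candidate $a^*\in\mathcal A$, whose class contains $\Theta$. Mark its quantities by primes.

Since $rb^\kappa\le C\sum_mk_m\le CN$, we have $\ln b\le C\ln\omega$. Thus $P_m'(b)\sim P_m(b)$ by \eqref{pin}. Moreover $\Gamma'\succeq\Gamma$, $\tr(\Gamma'-\Gamma)\le C\delta N$ and $n_1=o(N)$. By \eqref{inter}, $b$ solves the equation of model $a^*$, with $N-n_1$ observations, up to a factor $1+O(\delta)+o(1)$.

By Lemma \ref{L1}(ii), the Pinsker risks at the exact root of that equation are $(1+O(\delta)+o(1))P_m(b)$. In particular, model $a^*$ inherits A.5 when it is assumed. Also $N^{-\alpha'}=o(R)$. The risk of a linear estimator increases with the noise covariance, and the projection does not increase the loss. Theorem \ref{T2} or Theorem \ref{T4} therefore gives
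\begin{equation}\label{good}
\sup_\Theta\EE\|\widehat U_{a^*}-U\|^2\le(1+C\delta+o(1))R .
\end{equation}

\emph{Selection.} Condition on all errors and on the first $N-n_1$ design points. Put $\Delta_a=\widehat U_a-U$ and $B=1+\max_i\varepsilon_i^2$. Bars denote averages over the last $n_1$ indices. The index $\widehat a$ minimizes $\bar Z_a$, where
\[
Z_{ai}=\frac{\Delta_a^2(\bt_i)-2\sigma(\bt_i)\varepsilon_i\Delta_a(\bt_i)}{h(\bt_i)}\ge-CB .
\]
These variables are conditionally independent in $i$, with means $\|\Delta_a\|^2-2\varepsilon_i\langle\sigma,\Delta_a\rangle$. The components of $\Delta_a$ are uniformly bounded, because $s_->1/2$. By \eqref{four}, the second moments of the $Z_{ai}$ are at most $C\|\Delta_a\|^2(\|\Delta_a\|^2+B)$.

For independent $Z_i\ge-B'$, Bernstein's inequality (Boucheron, Lugosi and Massart (2013), Theorem 2.10) states that
\[
\Pr\Big\{\sum_i(\EE Z_i-Z_i)>\Big(2x\sum_i\EE Z_i^2\Big)^{1/2}+B'x/3\Big\}\le e^{-x}.
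\]
Take $x=\ln|\mathcal A|+3\ln N\le C(r\ln\omega+\ln N)$, so that $x/n_1\to0$. With conditional probability at least $1-N^{-3}$, for all $a$,
\[
\bar Z_a\ge(1-\delta)\|\Delta_a\|^2-C_\delta(\bar\varepsilon^2+Bx/n_1).
\]
Use this for $a=\widehat a$, together with $\bar Z_{\widehat a}\le\bar Z_{a^*}$. On the exceptional event, use $\|\Delta_{\widehat a}\|^2\le Cr$ and $\bar Z_{a^*}\ge-CB$. Taking expectations,
\[
(1-\delta)\EE\|\Delta_{\widehat a}\|^2\le(1+\delta)\EE\|\Delta_{a^*}\|^2+C_\delta\Big(n_1^{-\alpha}+\frac{r\ln^3N}{N}\Big).
\]
The last term is $o(R)$, by $R\ge N^{\nu-\alpha}$ and Lemma \ref{L1}(i). Insert \eqref{good} and let $\delta\to0$. The lower bound is Theorem \ref{T1} or Theorem \ref{T3}. $\Box$

\medskip\noindent{\bf Proof of Corollaries \ref{C1} and \ref{C2}.}
By Szeg\H{o}'s theorem for integrable symbols (Tyrtyshnikov and Zamarashkin (1998)), the eigenvalue distribution of $\Sigma$ converges weakly to the law of $w(\lambda)$ with $\lambda$ uniform. For constant $\sigma$, it follows that $N^{-1}\tr(\Gamma+xI)^{-1}/\mathcal I(x)\to1$ for each $x\ge0$. The convergence is uniform on bounded sets by equicontinuity. It is uniform on $[0,\infty)$ because both quantities lie between $1/(C_0+x)$ and $1/x$. Hence $b\sim N\mathcal I(R)$.

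Apply Theorems \ref{T1} and \ref{T2} to the full model and to the model with $r=1$, and use \eqref{pin}. This gives the ratio in Corollary \ref{C1}. By \eqref{pin} and $b\asymp N/\tau$, we have $c\varrho_N\le R\le C\varrho_N(1+R)^{1-\kappa}$. So $R$ tends to zero, or is bounded, exactly when $\varrho_N$ does. As $\mathcal I$ decreases strictly to zero, Corollary \ref{C1} follows.

In Corollary \ref{C2}, $R\sim c(s,A)rb^{-\gamma}$ and $b\asymp N/(1+R)$, which gives the order of $R$. In case (a), $R\to0$, so $b\sim\EE\tr\Gamma^{-1}=\EE\sigma^{-2}(\bt_1)\tr\Sigma^{-1}$, and Szeg\H{o}'s theorem applies. In case (b), $b\sim N\mathcal I(R)$, and $x\mathcal I(x)^\gamma$ increases strictly from $0$ to $\infty$. In case (c), $R\to\infty$, so $b\sim N/R$ and $R\sim c(s,A)^{2s+1}r^{2s+1}N^{-2s}$. The last assertion follows from Theorems \ref{T3} and \ref{T4}. $\Box$

\end{document}
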